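# On the Tightness of Log-Loss Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of a proper loss function is the excess expected loss of a forecast over the true distribution. Painsky and Wornell showed that the Kullback-Leibler (KL) divergence bounds the regret of every smooth, proper and convex binary loss, up to a normalization constant. In this work we determine how far such a bound can be improved on an alphabet of $m$ symbols. We consider all smooth, proper, convex and nonnegative losses whose generalized entropy is at most one. We show that their worst-case regret equals, up to absolute constants, a weighted KL divergence on the best partition of the alphabet, where the $i$-th cell has weight $1/\log(i+1)$. The largest factor by which the KL divergence exceeds this worst-case regret lies between $\log m-1$ and $\log m$. In addition, we show that no training loss closes this gap. Choosing between two forecasts by any loss function can inflate the worst-case regret by any factor below $e(\log m-1)$. A combination of the log-loss and a label-smoothed log-loss attains the optimal factor $(e+o(1))\log m$.

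## I. Introduction

Consider a service that publishes probabilities for $m$ kinds of weather, from clear skies to a rare flood. Each customer scores the forecast with a loss function that the service does not know. The service would like to keep the regret of every customer small, but it must train its forecaster on a single loss.

Painsky and Wornell [1] gave a reason to train on the log-loss. Its regret, the KL divergence, dominates the regret of every smooth, proper and convex binary loss. They proved a similar bound for separable Bregman divergences that are convex in their second argument, and later [2] for divergences that satisfy a Hessian condition. An upper bound, however, may be far from the quantity it controls. This raises two questions. How large is the worst customer's regret? And does some other training loss track it better?

In this work we answer both questions for smooth, proper, convex and nonnegative losses, scaled by their maximal generalized entropy. We do not assume separability. We give a formula for the worst-case regret that is accurate up to absolute constants, for every pair of positive distributions on every finite alphabet. It may be smaller than the KL divergence by a factor of about $\log m$. We then show that the best training loss tracks the worst-case regret only within a factor of $(e+o(1))\log m$.

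Convexity criteria for proper losses and Bregman divergences appear in [3], [4], [5]. Domination by the log-loss is closely tied to mixability [6], and Vovk [7] established a related extremal property. Online guarantees for whole families of proper losses are studied in [8], [9], and lower bounds on the regret of a given loss in [10]. Our formula is closest in spirit to the reverse data processing inequalities of [11], [12], which measure how much divergence survives a quantizer with a given number of cells. Our main task is to show that no convex proper loss does much more than a weighted quantizer. To our knowledge, neither question has been answered before.

## II. Basic Definitions

Let $\Delta$ be the set of strictly positive probability vectors on $\{1,\dots,m\}$, where $m\ge2$. Logarithms are natural, and $\mathbf e_y$ is the point mass at $y$. Products, quotients and inequalities of vectors are coordinatewise.

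A *loss function* assigns a real number $l_y(q)$ to each outcome $y$ and forecast $q\in\Delta$. Its expectation under $p$ is $L(p,q)=\langle p,l(q)\rangle$. The loss is *proper* if $L(p,q)\ge L(p,p)$ for all $p,q\in\Delta$, and *strictly proper* if equality forces $q=p$. The *generalized entropy* of a proper loss is $G(p)=L(p,p)$. Its *regret*
$$D_{-G}(p\|q)=L(p,q)-G(p)$$
is the Bregman divergence of $-G$ [13]. A loss is *smooth* if every $l_y$ is twice continuously differentiable, and *convex* if every $l_y$ is convex.

Let $\mathcal L_m$ be the set of smooth, proper, convex and nonnegative losses with $\sup G\le1$. The last two conditions only fix the origin and the scale. Indeed, a convex loss is bounded below, and $G\le\max_y l_y(q)$ for any fixed $q$. Our unit, $\sup G$, is the loss of the best forecast under the least favorable distribution. For binary losses that vanish on perfect predictions, it is equivalent to the unit $-\frac12G''(\frac12)$ of [1]. Integrating the weight bounds in [1, Appendix A] places the latter between $2\sup G$ and $5.2\sup G$.

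The *worst-case regret* is
$$U(p\|q)=\sup_{l\in\mathcal L_m}D_{-G}(p\|q).$$
It is the smallest bound that is valid for the whole class.

The *distortion* $\rho(l)$ of an arbitrary loss $l$ is the least $\rho$ such that, for all $p,q,q'\in\Delta$,
$$L(p,q)\le L(p,q')\quad\Longrightarrow\quad U(p\|q)\le\rho\,U(p\|q').$$
It is infinite if no such $\rho$ exists. In other words, $\rho(l)$ is the factor that we may lose by selecting a forecast according to $l$.

Finally, let $\phi(r)=r\log r-r+1$ and $d(a\|b)=b\,\phi(a/b)$, with $d(0\|0)=0$. Then $D_{\mathrm{KL}}(p\|q)=\sum_y d(p_y\|q_y)$. Define
$$\Lambda(p\|q)=\max_{B_1,B_2,\dots}\ \sum_{i\ge1}\frac{d\big(p(B_i)\,\|\,q(B_i)\big)}{\log(i+1)},$$
where the maximum is over sequences of disjoint subsets of the alphabet.

## III. Main Result

Our main result identifies the worst-case regret.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $m\ge2$ and all $p,q\in\Delta$,*
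$$\tfrac13\,\Lambda(p\|q)\le U(p\|q)\le C\,\Lambda(p\|q).$$

Appendix A contains the proof.

The lower bound comes from the losses
$$l_y(q)=\sum_i c_i\Big[q(B_i)-\mathbb 1\{y\in B_i\}\big(1+\log q(B_i)\big)\Big],\tag{1}$$
with $c_i$ proportional to $1/\log(i+1)$. Hence, up to a constant, the worst customer merges outcomes into cells and applies a weighted log-loss. The upper bound says that no other loss in $\mathcal L_m$, however it couples the coordinates, is much worse. Our value of $C$ is large and we have not optimized it.

The theorem shows that a substantial improvement on the KL divergence requires very small forecast probabilities.

**Corollary 2.** *Let $p,q\in\Delta$ and $n=2\log_2(4/\min_yq_y)$. Then*
$$D_{\mathrm{KL}}(p\|q)\le4\log(n+1)\,\Lambda(p\|q)\le12\log(n+1)\,U(p\|q).$$

Appendix B contains the proof, and Section IV shows that this doubly logarithmic order is attained. In terms of the alphabet size, we determine the gap up to an additive one.

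**Theorem 3.** *For every $m\ge2$,*
$$\log m-1\le\sup_{p\ne q}\frac{D_{\mathrm{KL}}(p\|q)}{U(p\|q)}\le\log m.$$

Appendix C contains the proof.

One may now hope to train on a loss whose regret resembles $\Lambda$. Our last result shows that no such loss exists. For a probability vector $x$ and $\eta>0$, write $\tilde x=(x+\frac\eta m\mathbf 1)/(1+\eta)$. This operation is known as label smoothing [14].

**Theorem 4.**

*(i) Every loss function on $m$ symbols, with no assumption of properness, convexity or continuity, satisfies $\rho(l)\ge e(\log m-1)$.*

*(ii) For every $\gamma>0$ there are $\alpha,\beta,\eta>0$, independent of $m$, such that the smooth, proper and convex loss*
$$l^\star_y(q)=-\alpha\log q_y-\beta\,\langle\tilde{\mathbf e}_y,\log\tilde q\rangle$$
*satisfies $\rho(l^\star)\le(e+\gamma)\log m+O_\gamma(\log\log m)$ as $m\to\infty$.*

*Consequently, $\inf_l\rho(l)=(e+o(1))\log m$.*

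Appendix D contains the proof. The log-loss alone has distortion at most $16\log m$, by Theorem 3 and the bound that follows (6) below. It is therefore optimal up to a constant factor.

## IV. Illustrations

We give two examples in which the KL divergence is spread evenly over many scales of the likelihood ratio. Examples of this kind are also extremal for quantization [11], [12].

In the first example all likelihood ratios lie in $[\frac12,2]$. Take the symbols $0,\dots,n$, with $n\ge2$. For $k\ge1$ let $q_k=4^{-k}$ and $p_k=q_k+2^{-n-k}$, and give the remaining mass to the symbol $0$. Since $\phi(1+a)\ge a^2/3$ for $|a|\le1$, we have $D_{\mathrm{KL}}(p\|q)\ge n4^{-n}/3$.

A set $B$ with least element $k\ge1$ has $|p(B)-q(B)|\le2^{1-n-k}$ and $q(B)\ge4^{-k}$. A set that contains $0$ has $|p(B)-q(B)|\le2^{-n}$ and $q(B)\ge2/3$. As $d(a\|b)\le(a-b)^2/b$, every cell has $d\le4^{1-n}$. Theorem 1 gives $U(p\|q)=O(4^{-n}n/\log n)$, which matches Corollary 2.

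In the second example the distributions are far apart. Let $p_k\propto2^{-k}$ and $q_k\propto\exp(-2^k)$ for $1\le k\le m$. Then $2^k-2\le\log(1/q_k)\le2^k$, and the Shannon entropy of $p$ is below $2$. Hence $D_{\mathrm{KL}}(p\|q)\ge m-4$. A cell with least element $k$ has $d\le p(B)2^k+1\le5$. Thus every loss in $\mathcal L_m$ has regret $O(m/\log m)$.

## V. Conclusions and Discussion

For the class $\mathcal L_m$, the KL bound can be improved to $\Lambda$ and, up to constants, no further. This improvement cannot be captured by minimizing an expected loss, since every loss has distortion at least $e(\log m-1)$.

These statements depend on the common scale $\sup G\le1$. If each loss were instead divided by its own best constant in the KL bound, that bound would be tight by definition. We do not know whether the log-loss alone attains the leading constant $e$ in Theorem 4.

## Appendix A: Proof of Theorem 1

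### A. The lower bound

For disjoint nonempty cells and positive weights, the loss (1) is smooth, convex and nonnegative. Its regret is $\sum_ic_i\,d(p(B_i)\|q(B_i))$, so it is proper. Its generalized entropy is $\sum_ic_i\,p(B_i)\log(1/p(B_i))$.

Take $c_i=1/\log(i+1)$ and apply $P\log(1/P)\le P\log(1/Q)+Q/e$ with $Q=(i+1)^{-2}$. This gives
$$G\le2+\frac1{e\log2}\sum_{i\ge1}(i+1)^{-2}<3,$$
and hence $U\ge\Lambda/3$.

We will also need fractional cells. If $\theta_1,\theta_2,\dots$ are nonnegative vectors with $\sum_i\theta_i\le\mathbf 1$, then
$$\sum_i\frac{d(\langle\theta_i,p\rangle\|\langle\theta_i,q\rangle)}{\log(i+1)}\le\Lambda(p\|q).\tag{2}$$
To see this, place each $y$ in $B_i$ with probability $\theta_i(y)$, and apply Jensen's inequality to the jointly convex function $d$.

### B. The curvature of a convex proper loss

Fix $l\in\mathcal L_m$. For a nonnegative vector $x$ write $|x|=\sum_yx_y$. For a symmetric matrix $A$ write $A[u,v]=u^TAv$ and $A[v]=A[v,v]$.

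Extend the loss to positive vectors by $l(x)=l(x/|x|)$, and set $G(x)=\langle x,l(x)\rangle$. Then $0\le G(x)\le|x|$. Properness says that $G(x')\le\langle x',l(x)\rangle$, with equality at $x'=x$. Hence $G$ is concave and $\nabla G=l$. Put $K=16$ and
$$A(x)=-\nabla^2G(x),\qquad\Phi(x)=K|x|\log|x|-G(x),$$
$$H(x)=\nabla^2\Phi(x)=A(x)+\frac{K}{|x|}\mathbf 1\mathbf 1^T.$$
Both $A$ and $H$ are positive semidefinite and homogeneous of degree $-1$. Moreover, $A(x)x=0$ and $H(x)x=K\mathbf 1$.

**Lemma 5.** *(a) All entries of $H(x)$ are nonnegative.*

*(b) If $x,x'$ are positive and $x'\le\lambda x$, then for every $v$,*
$$\sqrt{H(x)[v]}\le\sqrt{\lambda A(x')[v]}+\sqrt{\lambda K/|x'|}\ \big|\langle\mathbf 1,v\rangle\big|.\tag{3}$$
*In particular,*
$$H(x)[v]\le2\lambda H(x')[v],\tag{4}$$
*and the factor $2$ may be dropped when $\langle\mathbf 1,v\rangle=0$.*

The zero-sum case of (b) is an integrated form of the convexity criteria in [3], [4], [5].

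*Proof.* (a) Let $|x|=1$ and $N=\partial_{y'}l_y=\partial_yl_{y'}$. We must show that $N(x)\le16$. Put $x'=(x+\mathbf e_y)/2$ and $x''=(x'+\mathbf e_{y'})/2$.

The derivative of $l_{y'}$ in the direction $\mathbf e_y-x$ equals $N(x)$ at $x$ and $2N(x')$ at $x'$. By convexity, $N(x)\le2N(x')$. Convexity of $l_y$ now gives
$$l_y(x'')\ge l_y(x')+N(x')/2\ge N(x)/4.$$
On the other hand, $x''_y\ge1/4$ and $x''_y\,l_y(x'')\le G(x'')\le1$. Thus $N(x)\le16$.

(b) By homogeneity assume that $\lambda=1$. Write $v=v_0+\langle\mathbf 1,v\rangle x'/|x'|$, so that $v_0$ has zero sum. Convexity gives $\partial_y(A(x)[v_0])=-\nabla^2l_y(x)[v_0]\le0$ at every positive $x$. Therefore
$$H(x)[v_0]=A(x)[v_0]\le A(x')[v_0]=A(x')[v].$$
By (a), $H(x)[x']\le H(x)[x',x]=K|x'|$. The triangle inequality yields (3). $\square$

Part (a) has three consequences that we use freely. First, $\nabla\Phi$ is coordinatewise nondecreasing. Second, $H(x)[v]\le H(x)[u]$ whenever $-u\le v\le u$. Third, applying $ab\le(a^2+b^2)/2$ to the entries of $v/x$ gives the Schur test
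$$H(x)[v]\le K\sum_yv_y^2/x_y.\tag{5}$$
With $v=p-q$, Taylor's formula reads
$$D_{-G}(p\|q)=\int_0^1(1-t)\,H(q+tv)[v]\,dt.\tag{6}$$
Together, (5) and (6) give $U\le16D_{\mathrm{KL}}$.

### C. Few scales have large curvature

The next statement is the core of the proof.

**Proposition 6.** *Let $z\in\Delta$ and $z=\sum_{j\ge1}z_j$, where the $z_j$ are nonnegative vectors with $|z_j|=2^{-j}$. There is a permutation $\sigma$ of the positive integers such that, for every bounded nonnegative sequence $(a_j)$,*
$$H(z)\Big[\sum_ja_jz_j\Big]\le C_1\sum_j\frac{2^{-j}a_j^2}{\log(\sigma(j)+1)},$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $M_{jk}=2^{(j+k)/2}H(z)[z_j,z_k]$ and $b_j=2^{-j/2}a_j$. The left side is $\sum_{j,k}M_{jk}b_jb_k$. Since $H(z)[z_j,z_k]\le H(z)[z_j,z]=K2^{-j}$, symmetry gives
$$0\le M_{jk}\le K2^{-|j-k|/2}.\tag{7}$$
A *window* is a set $I=\{k,\dots,k+w-1\}$ of positive integers. We write $\|M_I\|$ for the largest eigenvalue of the corresponding principal submatrix.

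*Step 1: reducing a window to one direction.* Let $\tau=\|M_I\|$ and $R=2^{3w}$. We construct a nonnegative vector $u$ such that
$$u\le Rz,\qquad2^{w+1-k}\le|u|\le2^{w+2-k},\qquad\tau\le\frac{93}w+24c,\tag{8}$$
where $c=H(z+u)[u]/|u|$.

Since $M_I$ has nonnegative entries, there are $g_j\ge0$ with $\sum_{j\in I}2^{-j}g_j^2=1$ such that $v=\sum_{j\in I}g_jz_j$ satisfies $H(z)[v]=\tau$. Define
$$z_I=\sum_{j\in I}z_j,\qquad\nu=\sum_{j\in I}g_j^2z_j,\qquad T=2^w,\qquad u=T\big(z_I+|z_I|\nu\big).$$
Then $|\nu|=1$, $2^{-k}\le|z_I|\le2^{1-k}$ and $\nu\le2^{k+w-1}z$. These give the first two claims in (8).

For $s\ge0$ we have $z+sz_I\le(1+s)z$. By (4) and $g_ig_j\le(g_i^2+g_j^2)/2$,
$$\frac{\tau}{2(1+s)}\le H(z+sz_I)[v]\le H(z+sz_I)[\nu,z_I].$$
Integrate over $[0,T]$. Then use $Tz_I\le u$, $\nu\le2u/|u|$ and the monotonicity of $\nabla\Phi$:
$$\frac\tau2\log(1+T)\le\langle\nu,\nabla\Phi(z+Tz_I)-\nabla\Phi(z)\rangle\le\frac2{|u|}\int_0^1H(z+su)[u]\,ds.$$
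The last integrand is at most $KR|u|$ by (5), and at most $2c|u|/s$ by (4). Splitting the integral at $s=1/R$ gives
$$\frac\tau2\,w\log2\le2K+4c\log R,$$
which proves the last claim in (8).

*Step 2: counting windows.* Let $C_0=1300$, and call a window of length $w$ *heavy* if $\|M_I\|>C_0/w$. We claim that at most $5we^w$ windows of length $w$ are heavy.

Otherwise, some residue class modulo $5w$ contains the starting points $k_1<\dots<k_n$ of $n\ge e^w$ heavy windows. Let $u_i,c_i$ be given by Step 1. Put
$$\mu_i=u_i/|u_i|,\qquad x_i=\epsilon z+\mu_1+\dots+\mu_i,\qquad x_0=\epsilon z.$$
By (8),
$$\sum_{j<i}\frac{R|u_i|}{|u_j|}\le\sum_{h\ge1}2^{3w+1-5wh}<1.$$
Hence, for all small $\epsilon>0$, we have $x_{i-1}\le z/|u_i|$ for every $i\le n$. For $s\ge1$ it follows that $x_{i-1}+s\mu_i\le s(z+u_i)/|u_i|$, and (4) gives
$$H(x_{i-1}+s\mu_i)[\mu_i]\ge\frac{c_i}{2s}.$$
Integrate over $s\in[1,i]$. Since $\nabla\Phi(x)=K(1+\log|x|)\mathbf 1-l(x)$ and $l\ge0$, we obtain
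$$\frac{c_i}2\log i\le K\log2+\langle\mu_i,l(x_i)\rangle.$$

Properness gives $\langle\mu_i,l(x_i)\rangle\le G(x_i)-G(x_{i-1})$. This is the be-the-leader argument from online learning [15]. Summing over $i$, using $G(x_n)\le n+\epsilon$ and letting $\epsilon\to0$, we get
$$\frac12\sum_{i\le n}c_i\log i\le n(1+K\log2).$$
As $\log n!\ge\frac n2\log n$, some $c_i$ is at most $49/\log n\le49/w$. By (8), its window has norm at most $1269/w$. This contradicts heaviness.

*Step 3: combining all lengths.* A *dyadic interval* is a set $J=\{(i-1)w+1,\dots,iw\}$ with $i\ge1$ and $w\in\{1,2,4,\dots\}$. Let $J^+$ be the union of $J$ and its dyadic neighbors of the same length. Call $J$ *bad* if $|J|\ge2$ and either $1\in J$ or $\|M_{J^+}\|>C_0/|J|$.

The parent of a bad interval is bad, and every index lies in a bad interval. Let $J(j)$ be the largest dyadic interval that contains $j$ and is not bad, and let $W(j)$ be its length. These intervals partition the positive integers. Each satisfies $\|M_{J^+}\|\le C_0/|J|$, which for singletons follows from (7).

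Let $w$ be a power of two. If $W(j)\le w$, then $j$ lies in a bad interval $J$ of length $2w$. Either $1\in J$, or $J^+$ is a heavy window of length $6w$. By Step 2,
$$\#\{j:W(j)\le w\}\le2w(1+30we^{6w})\le e^{11w}-1.$$
List the indices in nondecreasing order of $W$, and let $\sigma(j)$ be the position of $j$. Then $\log(\sigma(j)+1)\le11W(j)$. It remains to bound $\sum M_{jk}b_jb_k$ by a constant times $\sum_jb_j^2/W(j)$.

By (7) and symmetry, the pairs with $|j-k|>\max\{W(j),W(k)\}$ contribute at most
$$K\sum_jb_j^2\sum_{k:\,|k-j|>W(j)}2^{-|k-j|/2}\le5K\sum_j\frac{b_j^2}{W(j)}.$$
The other pairs contribute at most twice the sum over pairs with $W(k)\le W(j)$ and $|j-k|\le W(j)$. For such a pair, $k\in J(j)^+$. Grouping by $J=J(j)$ bounds their contribution by
$$2\sum_J\frac{C_0}{|J|}\sum_{k\in J^+,\ W(k)\le|J|}b_k^2\le12C_0\sum_k\frac{b_k^2}{W(k)}.$$
Here we used that each $k$ lies in $J^+$ for at most three dyadic intervals of each length. The proposition follows with $C_1=11(5K+12C_0)$. $\square$

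### D. The upper bound

Let $r=p/q$ and $v=p-q$. Define
$$f^+=\min\{(r-1)_+,1\},\qquad f^-=(1-r)_+,\qquad u=p\,\mathbb 1\{r>2\}.$$
Then $\pm v\le qf^++qf^-+u$. Since $q+tv\ge(1-t)(q+tp)$, the zero-sum case of (4) bounds the integrand in (6) by $H(q+tp)[v]$. The triangle inequality and (4) now give
$$D_{-G}(p\|q)\le6H(q)[qf^+]+6H(q)[qf^-]+3\int_0^1H(q+tp)[u]\,dt.\tag{9}$$

We treat all three terms with one construction. Given $z\in\Delta$ and a function $g$ on the alphabet, lay out the symbols on $[0,1]$ as intervals of lengths $z(y)$, in increasing order of $g$. Let $z_j(y)$ be the length of the part of the interval of $y$ that lies in $[1-2^{1-j},1-2^{-j}]$. Let $a_j$ be the maximum of $g$ on the support of $z_j$, and put $\theta_j=z_{j+1}/z$. Then
$$\sum_j\theta_j\le\mathbf 1,\qquad\langle\theta_j,z\rangle=2^{-j-1},\qquad g\ge a_j\text{ on the support of }\theta_j.$$
Let $\sigma$ be given by Proposition 6. Write $\omega_j=1/\log(\sigma(j)+1)$ and $d_j=d(\langle\theta_j,p\rangle\|\langle\theta_j,q\rangle)$. By (2), $\sum_j\omega_jd_j\le\Lambda$.

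For the first two terms take $z=q$ and $g=f^\pm$. If $a_j>0$, the ratio $\langle\theta_j,p\rangle/\langle\theta_j,q\rangle$ is at least $1+a_j$ for $f^+$, and at most $1-a_j$ for $f^-$. Hence $d_j\ge2^{-j}a_j^2/6$. Since $qf^\pm\le\sum_ja_jz_j$, Proposition 6 gives
$$H(q)[qf^\pm]\le6C_1\Lambda.$$

For the last term take $z=p$ and $g=r$. We use the elementary bound
$$d(a\|b)\ge a(\log s-1+1/s)\ge\frac a4\log s\qquad\text{when }a/b\ge s\ge2.$$
It gives $d_j\ge2^{-j}(\log a_j)/8$ whenever $a_j>2$. Applied to the single cell $\{r>2\}$, it also gives $|u|\le4\Lambda$.

For each $t\in(0,1]$ we have $u\le u'_t+u''_t$, where
$$u'_t=u\,\mathbb 1\{r\le1/t\},\qquad u''_t=\sum_{j:\,a_j>\max\{2,1/t\}}z_j.$$
By (5),
$$\int_0^1H(q+tp)[u'_t]\,dt\le K\sum_yu_yr_y\int_0^1\mathbb 1\{t\le1/r_y\}\,dt\le4K\Lambda.$$
By (4), $H(q+tp)[u''_t]\le(2/t)H(p)[u''_t]$. The permutation $\sigma$ does not depend on $t$, so Proposition 6 gives
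$$\int_0^1H(q+tp)[u''_t]\,dt\le2C_1\sum_{j:\,a_j>2}\omega_j2^{-j}\log a_j\le16C_1\Lambda.$$
Substituting in (9), we obtain $D_{-G}(p\|q)\le(168C_1+24K)\Lambda(p\|q)$. $\square$

## Appendix B: Proof of Corollary 2

We group symbols by their likelihood ratio $r=p/q$, as in [11], [12]. Assume that $D=D_{\mathrm{KL}}(p\|q)=\sum_yq_y\phi(r_y)$ is positive. Symbols with $\phi(r_y)<D/2$ contribute at most $D/2$. All other symbols satisfy $D/2\le\phi(r_y)\le D/\min_{y'}q_{y'}$.

Split the latter into at most $n$ cells, so that on each cell $r-1$ has one sign and $\phi(r)$ varies by a factor of at most two. Since $\phi$ is monotone on each side of $1$, each cell satisfies
$$d(p(B)\|q(B))\ge\frac12\sum_{y\in B}q_y\phi(r_y).$$
Hence $\Lambda\ge D/(4\log(n+1))$. The second inequality follows from Theorem 1. $\square$

## Appendix C: Proof of Theorem 3

The log-loss divided by $\log m$ belongs to $\mathcal L_m$, which proves the upper bound. For the lower bound we use the matrix $H$ of Appendix A.

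**Lemma 7.** *Let $l\in\mathcal L_m$ and $x\in\Delta$. Let $\nu$ be a probability vector, and put $x(s)=(1-s)x+s\nu$. Suppose that $\kappa\ge0$, $\epsilon>0$ and $H(x(s))[\nu-x]\ge\kappa/(s+\epsilon)$ for $0\le s<1$. Then, for $0<s<1$,*
$$G(x(s))\ge(1-s)G(x)+\kappa\,\psi_\epsilon(s),$$
*where $\psi_\epsilon(s)$ depends only on $\epsilon$ and $s$, and tends to $s\log(1/s)$ as $\epsilon\to0$.*

*Proof.* Let $F(s)=(s+\epsilon)\log(s+\epsilon)$. The function $G(x(s))+\kappa F(s)$ is concave on $[0,1)$, and $G\ge0$. The claim follows with $\psi_\epsilon(s)=(1-s)F(0)+sF(1)-F(s)$. $\square$

Fix $m$. In the rest of this appendix, $o(1)$ refers to $\epsilon\to0$ and is uniform over $\mathcal L_m$. Define $z\in\Delta$ by $z(\{k,\dots,m\})=\epsilon^{k-1}$. Let $\nu_k$ be $z$ conditioned on $\{k,\dots,m\}$, and let $x_k=(\nu_1+\dots+\nu_k)/k$. Notice that $x_k\in\Delta$ and $\nu_k,x_k\le\epsilon^{1-k}z$.

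For $2\le k\le m$ and signs $\xi_k=\pm1$, define the zero-sum vectors
$$h_k=\epsilon^{(k-1)/2}(\nu_k-x_{k-1}),\qquad v_\xi=\sum_{k=2}^m\xi_k\sqrt{\log k}\;h_k.$$
The $k$-th coordinate of $h_k/\sqrt z$ tends to $1$, and its $y$-th coordinate is $O(\epsilon^{|y-k|/2})$ for $y\ne k$. Thus
$$h_k/\sqrt z\to\mathbf e_k,\qquad\sum_yv_\xi(y)^2/z(y)\to\log m!.\tag{10}$$

Let $l\in\mathcal L_m$ and $\kappa_k=H(z)[h_k]$. By (5) and (10), $\kappa_k\le K+o(1)$. Since
$$(1-s)x_{k-1}+s\nu_k\le(s+\epsilon)\epsilon^{1-k}z,$$
the zero-sum case of (4) verifies the hypothesis of Lemma 7 for $x_{k-1}$, $\nu_k$ and $\kappa_k$. Taking $s=1/k$ gives
$$kG(x_k)-(k-1)G(x_{k-1})\ge\kappa_k\log k-o(1).$$
Summing over $k$, we get $\sum_k\kappa_k\log k\le m+o(1)$.

It remains to bound the cross terms. If $\mu,\mu'$ are probability vectors and $\mu\le\epsilon^{1-j}z$, then $0\le H(z)[\mu,\mu']\le K\epsilon^{1-j}$. For $j<k$ this gives $|H(z)[h_j,h_k]|\le2K\epsilon^{(k-j)/2}$. Hence, for every $\xi$,
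$$\sup_{l\in\mathcal L_m}H(z)[v_\xi]\le m+o(1).\tag{11}$$

Now fix $\epsilon$ and a zero-sum vector $v$. If $z/\lambda\le x\le\lambda z$, then $H(x)[v]$ is within a factor $\lambda$ of $H(z)[v]$, for every $l\in\mathcal L_m$. By (6),
$$\frac2{t^2}\,U(p\|p+tv)\longrightarrow\sup_{l\in\mathcal L_m}H(z)[v]\qquad\text{as }p\to z,\ t\to0.\tag{12}$$
Likewise, $2t^{-2}D_{\mathrm{KL}}(z\|z+tv)\to\sum_yv(y)^2/z(y)$. Take $v=v_\xi$, let $t\to0$, and then let $\epsilon\to0$. By (10) and (11), the supremum in Theorem 3 is at least $(\log m!)/m\ge\log m-1$. $\square$

## Appendix D: Proof of Theorem 4

### A. The lower bound

Suppose that a loss $l^0$ has distortion $\rho<e(\log m!)/m$. Taking $q'=p$ in the definition of distortion shows that $l^0$ is strictly proper, because $U(p\|q)>0$ for $q\ne p$. Its generalized entropy $G^0$ is therefore strictly concave.

Choose $\zeta\in(0,1)$ with $\rho m<\zeta e\log m!$. In the notation of Appendix C, put $w_k=\sqrt{\zeta\log m!}\;h_k$. The loss (1) with the single cell $\{k\}$ and weight $e$ has $G(p)=e\,p_k\log(1/p_k)\le1$, so it belongs to $\mathcal L_m$. For this loss,
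$$H(z)[w_k]=e\,w_k(k)^2/z(k)\longrightarrow\zeta e\log m!\qquad\text{as }\epsilon\to0.$$
Fix $\epsilon$ small enough. By (11) and (12),
$$U(p\|p+tw_k)>\rho\,U(p\|p+tv_\xi)$$
for all $k$ and $\xi$, all $p$ near $z$, and all small $t>0$. The definition of distortion forces
$$D_{-G^0}(p\|p+tw_k)>D_{-G^0}(p\|p+tv_\xi).\tag{13}$$

Convolve $G^0$ with a smooth probability density of small support on the zero-sum hyperplane. The result $\bar G$ is smooth and strictly concave near $z$. The function $G^0$ is locally Lipschitz, and $l^0$ represents its gradient along the simplex almost everywhere. Hence $D_{-\bar G}(p\|p+tv)$ is the corresponding average of $D_{-G^0}(p'\|p'+tv)$ over $p'$ near $p$. So (13) also holds for $\bar G$ on a smaller neighborhood of $z$.

Fix $p$ in that neighborhood, and let $Q=-\nabla^2\bar G(p)$. Dividing by $t^2$ and letting $t\to0$ gives $Q[w_k]\ge Q[v_\xi]$. Averaging over the signs, we get
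$$\zeta\,(\log m!)\,Q[h_k]\ge\sum_{j=2}^m(\log j)\,Q[h_j]\qquad\text{for every }k.$$
Choose $k$ to minimize $Q[h_k]$. Since $\zeta<1$, this minimum is zero, and then every $Q[h_j]$ is zero. Thus $\bar G$ is affine in the direction $h_2$ near $z$, which contradicts strict concavity. Hence $\rho(l^0)\ge e(\log m!)/m\ge e(\log m-1)$. $\square$

### B. The upper bound

We first show that on rare events the constant in (5) improves to nearly $e$.

**Lemma 8.** *For every $\delta>0$ there is $\eta\in(0,1]$, independent of $m$, with the following property. If $l\in\mathcal L_m$, $z\in\Delta$, and $v$ is supported on a set $S$ with $z(S)\le\eta$, then*
$$H(z)[v]\le(e+\delta)\sum_yv_y^2/z_y.$$

*Proof.* All $o(1)$ terms below are uniform in $m$, $l$ and the vectors involved. We may assume that $v=zf$ with $f>0$ on $S$ and $f=0$ elsewhere. Let $\chi=\sum_yz_yf_y^2$ and $\tau=H(z)[v]/\chi$.

*Step 1: one direction.* Let $\nu$ be a probability vector, let $s>0$, and put $\kappa=sH(z+s\nu)[\nu-z]$. Since $(1-t)z+t\nu\le(1+t/s)(z+s\nu)$, the zero-sum case of (4) gives
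$$H((1-t)z+t\nu)[\nu-z]\ge\frac\kappa{t+s}.$$
Lemma 7 yields $\kappa\,\psi_s(1/e)\le1$. Also, $H(z+s\nu)[z]\le K$ by (5). By the triangle inequality,
$$sH(z+s\nu)[\nu]\le\big(\sqrt\kappa+\sqrt{sK}\big)^2\le e+o(1)\qquad\text{as }s\to0.\tag{14}$$

*Step 2: bounded range.* Fix $R,T>1$, and suppose that $f$ varies by a factor of at most $R$ on $S$. Rescale it so that $1\le f\le R$ there. Let $z_S=z\,\mathbb 1_S$ and $\nu=zf^2/\chi$. Then
$$z_S\le\chi\nu,\qquad\chi\le R^2\eta,\qquad\langle\mathbf 1,v\rangle^2\le\chi\eta.$$
Put $\tau'=\big(\sqrt\tau-\sqrt{(1+T)K\eta}\big)_+^2$. For $0\le s\le T$, apply (3) with $x=z$, $x'=z+sz_S$ and $\lambda=1+s$. Together with $f_yf_{y'}\le(f_y^2+f_{y'}^2)/2$, this gives
$$\frac{\tau'}{1+s}\le\frac{H(z+sz_S)[v]}\chi\le H(z+sz_S)[\nu,z_S].$$
Integrating and using the monotonicity of $\nabla\Phi$,
$$\tau'\log(1+T)\le\langle\nu,\nabla\Phi(z+T\chi\nu)-\nabla\Phi(z)\rangle=\int_0^{T\chi}H(z+s\nu)[\nu]\,ds.$$
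The integrand is at most $KR^2/\chi$ by (5). We use this bound for $s\le\chi/R^2$, and (14) for larger $s$. As $\eta\to0$, we obtain
$$\tau\le\frac{K+e\log(TR^2)}{\log(1+T)}+o(1).$$
For any fixed $R$, taking $T$ large and then $\eta$ small gives $\tau\le e+\delta/2$.

*Step 3: general $f$.* Let $\theta$ be uniform on $[0,1]$. Partition $S$ into blocks according to the value of $\lfloor\theta+\log f_y/\log R\rfloor$. By Step 2, pairs of symbols in a common block contribute at most $(e+\delta/2)\chi$ to $H(z)[v]$.

Two symbols $y,y'$ are separated with probability at most $|\log(f_y/f_{y'})|/\log R$. Since $ab\,|\log(a/b)|\le(a^2+b^2)/2$ for $a,b>0$, the expected contribution of separated pairs is at most
$$\frac1{\log R}\sum_{y,y'}H_{yy'}(z)\,z_yz_{y'}f_y^2=\frac{K\chi}{\log R}.$$
Choosing $R=e^{2K/\delta}$ completes the proof. $\square$

Given $\gamma$, choose $\delta>0$ such that $\alpha=(1+\delta)(e+\delta)\le e+\gamma$. Take $\eta$ from Lemma 8 and let $\beta=4K(1+1/\delta)$.

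For any $z\in\Delta$, the set $S=\{y:z_y\le\eta/m\}$ has mass at most $\eta$. Split a vector $v$ into its parts on and off $S$. Apply Lemma 8 to the first part and (5) to the second. For every $l\in\mathcal L_m$ this gives
$$H(z)[v]\le\alpha\sum_y\frac{v_y^2}{z_y}+\frac\beta2\sum_y\frac{v_y^2}{z_y+\eta/m}.$$
Substituting in (6) and using $1+\eta\le2$, we get
$$U(p\|q)\le D^\star(p\|q):=\alpha D_{\mathrm{KL}}(p\|q)+\beta D_{\mathrm{KL}}(\tilde p\|\tilde q).$$
The right side is the regret of $l^\star$.

For the reverse inequality, Theorem 3 gives $D_{\mathrm{KL}}(p\|q)\le(\log m)\,U(p\|q)$. Applying (2) with $\theta_i(y)=\tilde{\mathbf e}_y(B_i)$ gives
$$\Lambda(\tilde p\|\tilde q)\le\Lambda(p\|q)\le3U(p\|q).$$
Every coordinate of $\tilde q$ is at least $\eta/(2m)$. Corollary 2 therefore yields
$$U\le D^\star\le\Big[\alpha\log m+12\beta\log\big(1+2\log_2(8m/\eta)\big)\Big]\,U.$$
The expression in brackets bounds $\rho(l^\star)$, which proves (ii). $\square$
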